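# Who Can Be Found in Polynomial Time? Computational Limits of Counterfactual Incentive Learning under Linear Separability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li et al. (KDD 2023) divide users into five counterfactual strata, identify the probability of each, and use these probabilities to allocate incentives. However, their reward is also an ordinary uplift of net revenue, so a learner with unlimited time does not need the strata to be identified. In this paper, we show that the strata determine what can be learned *efficiently*. We assume known propensities with overlap, no binding budget, and a hyperplane that separates profitable from unprofitable users. Our lower bounds assume the subexponential hardness of Learning with Errors (LWE). We first give a polynomial-time learner whose revenue distribution approximately dominates those of treating everyone and treating no one. We then prove that nothing better can be guaranteed. For finite outcomes with unrestricted strata, the optimal polynomial-time regret equals an explicit linear program in the strata shares, although polynomially many samples suffice for vanishing regret. For any restriction on finitely many strata, vanishing regret is attainable in polynomial time if and only if an associated graph has no "masking cycle". The five strata form a maximal tractable model, and we give the exact cost of every departure from them, for both coupons and cash bonuses.

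**CCS CONCEPTS:** Theory of computation → Machine learning theory; Information systems → Recommender systems.

**KEYWORDS:** Counterfactual strata, Policy learning, Computational lower bound.

## 1 INTRODUCTION

An incentive earns money when it creates a purchase and loses money when it subsidizes a purchase that would have happened anyway. To distinguish these cases, Li et al. [16] record whether a user collects the incentive ($C$) as well as whether the user buys ($Y$). They exclude three of the eight response patterns in Table 1 and show that the probabilities of the other five are identified. They then construct doubly robust estimators and give a lower bound on the reward of the learned policy.

**Table 1: Strata and their rewards at incentive cost $c>0$. Brackets give the reward for cash bonuses where it differs from that for coupons. Italic strata are excluded in [16].**

| $(C(1),Y(1))$ | $Y(0)=0$ | $Y(0)=1$ |
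|---|---|---|
| $(0,0)$ | Never Buyer: $0$ | *Deterred Buyer*: $-1-c$ |
| $(1,0)$ | Coupon Taker: $0$ $[-c]$ | *Deterred Buyer*: $-1-c$ $[-1-2c]$ |
| $(1,1)$ | Coupon Buyer: $1$ | Always Buyer: $-c$ |
| $(0,1)$ | *Reminded Buyer*: $1+c$ | Never Taker: $0$ |

The excluded users are plausible. A promotion may annoy someone who intended to buy, or prompt a purchase from someone who never collects it. It is therefore natural to ask how far the five-strata model can be enlarged. Statistically, there is no obstacle. Every entry of Table 1 is a difference of two net revenues, so the value of every policy remains identified with all eight strata.

However, the answer changes once running time is counted. We study the favorable case in which a linear rule treats every profitable user and no unprofitable one. With five strata, a policy nearly as good as this rule can be learned in polynomial time. After any sixth stratum is added, it cannot, assuming subexponential hardness of LWE.

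The obstacle is *masking*. A Coupon Buyer and a Deterred Buyer who collects produce the same records as an Always Buyer and a Coupon Taker. The first pair contains a profitable user and the second does not. We show that the reward that can be masked in this way is precisely the reward that efficient learners must give up. Table 2 summarizes the results.

**Table 2: Optimal regret on linearly separable populations. Here $\delta_D,\delta_R,p_{CB},p_{AB}$ are the shares of Deterred, Reminded, Coupon and Always Buyers. Lower bounds assume subexponential LWE.**

| Strata | Unlimited time | Polynomial time |
|---|---|---|
| The five strata of [16] | $0$ | $0$ |
| All eight, with $\delta_D\le p_{CB}$ and $\delta_R\le p_{AB}$ | $0$ | $\delta_D+c\,\delta_R$ |
| Any finite outcomes, unrestricted strata, shares $b$ | $0$ | The linear program $\Phi(b)$ |
| Any finite outcomes, restricted strata | $0$ | Always $0$ iff there is no masking cycle |

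Our contributions, all for linearly separable populations with known propensities and no binding budget, are the following.

- We give a polynomial-time learner whose revenue approximately dominates both blanket policies in the stochastic order. It needs no identification of strata, no margin, and no assumption on where the neutral users lie.
- Under subexponential LWE, we prove that this learner is optimal at every vector of strata shares, for all finite outcome spaces with unrestricted strata.
- Under the same assumption, we classify every finite strata model as tractable or intractable. For every enlargement of the model of [16] within Table 1, we obtain the optimal regret in closed form.

## 2 PRELIMINARIES AND DISCUSSIONS

### 2.1 Problem Setup

A unit is a user-item pair. It has features $X\in\mathbb Q^d$, described by at most $B\ge d$ bits, one of whose coordinates is the constant $1$. Its potential outcomes are $O(0)\in\mathcal O_0$ without the incentive and $O(1)\in\mathcal O_1$ with it. We regard $\mathcal O_0$ and $\mathcal O_1$ as disjoint. A known function $v$ gives the net revenues $V(a)=v(O(a))$, and the reward of the unit is
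$$r=V(1)-V(0).$$
The unit is a *gainer* if $r>0$, a *loser* if $r<0$, and *neutral* otherwise.

The learner receives independent records $(X,T,O(T),e(X))$. The treatment $T$ is independent of $(O(0),O(1))$ given $X$. The propensity $e(X)=\mathbb P(T=1\mid X)$ is a $B$-bit number in $[\eta,1-\eta]$, where $\eta>0$.

The *stratum* of a unit is $S=(O(0),O(1))$. A *finite model* consists of finite outcome sets, the function $v$, and a set $\mathcal S\subseteq\mathcal O_0\times\mathcal O_1$ of permitted strata. The model is *unrestricted* if $\mathcal S=\mathcal O_0\times\mathcal O_1$. The *composition* of a population is the vector of shares $b_s=\mathbb P(S=s)$. For any nonnegative vector $b$ on $\mathcal S$, its gain and loss are
$$G(b)=\sum_s b_s\max\{r_s,0\},\qquad L(b)=\sum_s b_s\max\{-r_s,0\}.$$

A policy $\pi$ maps features to $[0,1]$. Its reward and regret are
$$R(\pi)=\mathbb E[\pi(X)r],\qquad \operatorname{Reg}(\pi)=\mathbb E\max\{r,0\}-R(\pi).$$

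A population is *separable* if some $w$ satisfies $\langle w,X\rangle>0$ on gainers and $\langle w,X\rangle\le0$ on losers, almost surely. Neutral units may lie anywhere. Since $X$ has finite support, we can lower the intercept slightly and assume $\langle w,X\rangle\ne0$.

The experiments of [16] split Coupon Buyers from Always Buyers by thresholding a predicted rating. Their coupon scenario is thus separable when that rating is a feature. Some such assumption is needed, since even weak agnostic learning of halfspaces is hard under lattice assumptions [19].

### 2.2 Policy Learning without a Time Limit

Inverse propensity scoring estimates $R(\pi)$ without bias, whatever $\mathcal S$ is. Maximizing this estimate over linear rules gives expected regret $O(\eta^{-1}\sqrt{d/N})$ from $N$ records on any separable population with bounded revenue [13]. Every positive lower bound below is therefore purely computational.

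### 2.3 Policy Learning in Polynomial Time

Fix a finite model and $\eta$. A *polynomial-time learner* runs in time $\operatorname{poly}(B)$ and outputs a circuit computing a policy. The policy need not be linear.

We define $\operatorname{Reg}_{\rm poly}(b)$ as the infimum of all $\rho$ with the following property. There are a neighborhood of $b$ and a polynomial-time learner whose regret is at most $\rho$, with probability at least $2/3$, on every separable population with composition in that neighborhood. The learner may depend on $b$.

Our lower bounds use the following form of LWE. Draw a secret $s\in\{\pm1\}^n$ uniformly subject to $s_n=1$. An *LWE sample* is a point $y\in[-\frac12,\frac12)^n$ whose first $n-1$ coordinates are uniform and whose last coordinate is determined by $\langle s,y\rangle\equiv\xi\pmod 1$. Here $\xi\sim\mathcal N(0,\sigma_n^2)$ is fresh noise.

**Assumption 1 (Subexponential LWE).** *For some $\beta>1/2$ and some $0<\sigma_n\le n^{-6}$, no algorithm running in time $2^{n^\beta}$ distinguishes LWE samples from uniform samples with advantage $1/2$ for all large $n$.*

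This follows from the standard subexponential LWE assumption with polynomial modulus [5, Assumption 2.4 and Lemma 2.5].

## 3 PROPOSED METHODS

### 3.1 Limitations of a Single Uplift

A segment with zero average uplift may consist of neutral units, or of gainers and losers that cancel. A single average cannot tell these cases apart, so we use several.

A *contrast* is a variable $h=\psi(O(1))-\psi(O(0))$, where $\psi$ is efficiently computable and takes values in $[0,1]$. Its conditional mean given $X$ equals that of the observable score
$$Z=\Big(\frac{T}{e(X)}-\frac{1-T}{1-e(X)}\Big)\psi(O(T)),\qquad |Z|\le 1/\eta .$$

A contrast is *concordant* if it is nonnegative on gainers, nonpositive on losers, and zero on neutral units. On a separable population, this implies $h\langle w,X\rangle\ge0$. The threshold contrasts
$$h_t=\mathbb I(V(1)>t)-\mathbb I(V(0)>t)$$
are concordant in every model.

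### 3.2 Conflict Detection

Suppose one concordant contrast is predicted to be negative on a segment and another is predicted to be positive. The next lemma shows that these constant predictions can be improved efficiently.

**Lemma 3.1 (Conflict Detection).** *Suppose $\langle w,X\rangle\neq0$ almost surely. Using only samples of $X$, one can compute in time $\operatorname{poly}(B,\log(1/\delta))$ a list $\mathcal Q$ of at most $1+d+d^2$ efficiently computable functions into $[-1,1]$, including the constant $1$. With probability at least $1-\delta$, the list has the following property. For all functions $g_1,g_2$ with $g_i(X)\langle w,X\rangle\ge0$ and all constants $p_1\le-\gamma<0<\gamma\le p_2$,*
$$\max_{i\in\{1,2\},\ q\in\mathcal Q}\big|\mathbb E[(g_i(X)-p_i)q(X)]\big|\ \ge\ \frac{\gamma}{12d^2}.$$

The list consists of linear and quadratic functions of the features after a Forster transform [7, 8]. The transform gives a noticeable fraction of the population a noticeable margin. These units might all be neutral, and the quadratic tests detect that case.

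### 3.3 Dominant Policy Learning

For two contrasts, the learner maintains a two-dimensional prediction and treats its level sets as segments. It corrects the prediction whenever a test from Lemma 3.1 finds an error. At termination no large segment has conflicting predictions, so each can be safely treated or safely left alone. Multiplicative weights extends this to any number of contrasts.

**Theorem 3.2 (Efficient Dominance).** *Let $h^{(1)},\dots,h^{(K)}$ be concordant contrasts on a separable population. In time $\operatorname{poly}(B,K,1/\varepsilon,1/\eta,\log(1/\delta))$, one can learn a policy $\hat\pi$ that satisfies, with probability at least $1-\delta$,*
$$\mathbb E[\hat\pi(X)h^{(k)}]\ \ge\ \max\{0,\mathbb E h^{(k)}\}-\varepsilon\qquad\text{for all }k.$$

For threshold contrasts, revenue under $\hat\pi$ thus exceeds each chosen level nearly as often as under the better blanket policy for that level. Write the probabilities of crossing level $t$ upward and downward as
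$$\mathrm{up}_t=\mathbb P(V(0)\le t<V(1)),\qquad \mathrm{down}_t=\mathbb P(V(1)\le t<V(0)).$$

**Corollary 3.3 (Policy Reward Lower Bound).** *Suppose the population is separable and revenue takes arbitrary values in $[0,1]$. In time $\operatorname{poly}(B,1/\varepsilon,1/\eta,\log(1/\delta))$, one can learn $\hat\pi$ such that, with probability at least $1-\delta$,*
$$R(\hat\pi)\ge\int_0^1\max\{0,\mathbb E h_t\}\,dt-\varepsilon,\qquad\text{equivalently}\qquad \operatorname{Reg}(\hat\pi)\le\int_0^1\min\{\mathrm{up}_t,\mathrm{down}_t\}\,dt+\varepsilon.$$

The last integral equals $\frac12(\mathbb E|V(1)-V(0)|-W_1)$, where $W_1$ is the Wasserstein distance between the two revenue distributions. It vanishes whenever the incentive preserves the ranking of units by revenue.

## 4 MATCHING LOWER BOUND

Fix a finite model. Two nonnegative vectors on $\mathcal S$ are *equivalent* if they have the same marginal on $\mathcal O_0$ and the same marginal on $\mathcal O_1$. A vector *masks its losers* if it is equivalent to a vector on $\mathcal S$ that contains no losers. Masking of gainers is defined in the same way. Let
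$$\Phi(b)=\max\big\{L(b^1)+G(b^0):\ b=b^1+b^0,\ \ b^1\ge0\text{ masks its losers},\ \ b^0\ge0\text{ masks its gainers}\big\}.$$

The objective is the regret of treating $b^1$ and leaving $b^0$ untreated. With the two equivalent vectors as extra variables, this is a linear program whose right-hand side is $b$. It is bounded, and it is feasible because $b^0$ can be taken to be the losers. Hence $\Phi$ is piecewise linear and continuous.

To realize this regret, we need two feature distributions that look alike but lie mostly on opposite sides of a boundary. Below, $|\cdot|$ denotes total mass when applied to a measure.

**Lemma 4.1 (Hidden Boundary).** *Fix a rational $\zeta\in(0,1)$. For large $n$, there are two $\operatorname{poly}(n)$-time samplers that receive samples as in Assumption 1, do not know $s$, and output points of $[-1,1]^n\cap n^{-7}\mathbb Z^n$. They have the following properties.*

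*(a) On uniform input, their output laws are within $O(1/n)$ of each other in total variation.*

*(b) On LWE input with any secret, their output laws are within $2^{-n}$ of distributions $U$ and $P$, respectively. Moreover, $U=U_-+U_+$ for nonnegative measures satisfying*
$$|U_+|\le\zeta,\qquad U_+\le(1+\zeta)P.$$
*Some polynomial $F$ of degree $O_\zeta(\sqrt n)$ is positive on the support of $P$ and negative on the support of $U_-$.*

We place the losers of $b^1$ according to $U$ and its other units according to $P$. The losers in $U_+$ are then on the wrong side of the boundary. The inequality $U_+\le(1+\zeta)P$ supplies enough companions at the same feature values to replace them by an equivalent group without losers. The population becomes exactly separable, and the replacement leaves its records unchanged.

**Theorem 4.2 (Regret Lower Bound).** *Under Assumption 1, $\operatorname{Reg}_{\rm poly}(b)\ge\Phi(b)$ for every finite model and every composition $b$.*

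**Theorem 4.3 (Exact Polynomial-Time Regret).** *Fix an unrestricted finite model. A single learner runs in time $\operatorname{poly}(B,1/\varepsilon,1/\eta,\log(1/\delta))$ and has regret at most $\Phi(b)+\varepsilon$, with probability at least $1-\delta$, on every separable population, where $b$ is the unknown composition. Under Assumption 1, therefore,*
$$\operatorname{Reg}_{\rm poly}(b)=\Phi(b)\qquad\text{for every }b.$$

For restricted models, view $\mathcal S$ as the edge set of a bipartite graph on $\mathcal O_0\cup\mathcal O_1$. The edges of a cycle split into two alternating matchings. We call the cycle *masking* if exactly one of these matchings contains a gainer, or exactly one contains a loser.

**Theorem 4.4 (Dichotomy).** *Fix a finite model.*

*(a) If there is no masking cycle, regret $\varepsilon$ is attainable with probability at least $1-\delta$ on all separable populations in time $\operatorname{poly}(B,1/\varepsilon,1/\eta,\log(1/\delta))$.*

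*(b) If there is a masking cycle and Assumption 1 holds, there is a constant $\varepsilon_0>0$ such that no polynomial-time learner has regret at most $\varepsilon_0$ with probability $2/3$ on all separable populations.*

Tractability is weaker than identification of the strata. For example, let $V(0)\in\{1,2\}$ and $V(1)\in\{0,3\}$, with all four strata permitted. Their shares are not identified, but the only cycle is not masking.

## 5 TWO INCENTIVE SCENARIOS

We return to Table 1, where $O(0)=Y(0)$ and $O(1)=(C(1),Y(1))$. Net revenue is $(1+c)Y-cCY$ for coupons and $(1+c)Y-cC$ for cash bonuses, with $C(0)=0$. These choices reproduce the rewards of [16] at unit profit and constant cost.

**Corollary 5.1 (Cost of Leaving the Five Strata).** *Let $\mathcal S$ consist of the five strata of [16] and any of the other three. Under Assumption 1, in both incentive scenarios,*
$$\operatorname{Reg}_{\rm poly}(b)=\min\{\delta_D,\ p_{CB}+\delta_R\}+c\,\min\{\delta_R,\ p_{AB}+\delta_D\}.$$
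*The upper bound does not need Assumption 1.*

**Maximality.** The five strata form a spanning tree of the graph, so they are tractable. Adding any one of the three missing edges makes the formula positive for some composition. No strictly larger model within Table 1 is tractable.

**Effects of Small Violations.** When $\delta_D\le p_{CB}$ and $\delta_R\le p_{AB}$, each Deterred Buyer costs an efficient learner the profit of one Coupon Buyer in the worst case. Each Reminded Buyer costs one wasted incentive.

**Effects of Large Violations.** If $\delta_R=0$ and $\delta_D\ge p_{CB}$, the regret equals the entire optimal reward $p_{CB}$. A perfect linear rule exists and polynomially many records suffice to approximate its reward. Yet no efficient learner can guarantee a positive constant fraction of that reward.

## 6 RELATED WORK

We discuss two lines of work, on counterfactual policy learning and on learning noisy halfspaces.

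**Counterfactual Policy Learning.** The strata and rewards come from Li et al. [16]. Kitagawa and Tetenov [13] give statistical rates for welfare maximization. Koch and Imai show that counterfactual risk differences are identified precisely for additive losses [14], and characterize the support restrictions that identify the joint law of potential outcomes [15]. Bounds on individual gains and harms from marginal distributions are studied in [10, 12]. The integral bounding the reward in Corollary 3.3 is the classical Fréchet–Hoeffding lower bound on $\mathbb E\max\{r,0\}$. These works concern identification and estimation, whereas our results determine the reward attainable in polynomial time.

**Learning Noisy Halfspaces.** Halfspaces are learnable from statistical queries [1], which gives another route to Theorem 4.4(a). Under Massart noise, where labels are flipped with probabilities bounded below one half, efficient learners achieve error close to the noise bound [3, 6, 7]. The last two of these works use Forster transforms. Those guarantees do not yield Theorem 3.2, because neutral units act like labels with noise rate one half and cannot in general be filtered out. Our correction step is the multicalibration update of [9], with tests recomputed in each segment.

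On the hardness side, Diakonikolas and Kane [4] and Nasser and Tiegel [17] prove statistical query lower bounds for Massart noise. The latter paper shows that domination with factor one gives a sharp constant. The closest reduction is due to Diakonikolas, Kane, Manurangsi and Ren [5], who obtain LWE hardness up to a constant factor. Our lower bound borrows three ideas from [4, 5]: mixing periodic distributions with different spacings, removing small intervals near their edges, and passing to monomial features. We need domination with factor $1+\zeta$, which the theorem of [5] does not provide, so we prove Lemma 4.1 in full.

## 7 CONCLUSION

This paper determines how far counterfactual incentive learning extends beyond five strata on linearly separable populations. An efficient learner can always approximately dominate both blanket policies. Under subexponential LWE, its regret is optimal for unrestricted finite strata, and masking cycles decide which restricted models admit vanishing regret.

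For general restricted models with a masking cycle, we prove only the lower bound $\Phi(b)$, and the exact value remains open outside the cases above. We do not treat binding budgets. Our learner outputs a randomized, nonlinear policy, and its polynomial running time has not been optimized.

## A PROOF

**Lemma A.1 (Forster Transform; [7, Theorem 1.5]).** *Given $N$ nonzero points $x_i\in\mathbb Q^d$, a randomized polynomial-time algorithm returns, with high probability, one of two objects. The first is a proper subspace $W$ containing more than $N\dim(W)/d$ of the points. The second is an invertible matrix $A$ with*
$$\frac1N\sum_i\frac{(Ax_i)(Ax_i)^\top}{\|Ax_i\|_2^2}\succeq\frac1{2d}I.$$

Both outputs can be checked, so repetition makes the failure probability exponentially small. Repeated points can be made distinct by positive rescaling, which affects neither conclusion.

**Lemma A.2 (Standard Facts).**

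*(a) [18, Theorem 6.8] For a class of sets of VC dimension $k$, a sample of size $O((k+\log(1/\delta))/\varepsilon^2)$ estimates all their probabilities within $\varepsilon$, with probability at least $1-\delta$.*

*(b) [2, Theorem 2.2] For any loss vectors $c_1,\dots,c_J\in[-1,1]^k$, possibly chosen adaptively, multiplicative weights produces distributions $\lambda_j$ with $\sum_j\langle\lambda_j,c_j\rangle\le\min_i\sum_jc_{j,i}+\sqrt{2J\ln k}$.*

*(c) [11] For every matrix $A$ there is a constant $H_A$ with the following property. If $\{x:Ax\le y\}$ is nonempty, any point violating each inequality by at most $\varepsilon$ is within $\ell_1$ distance $H_A\varepsilon$ of this set.*

### A.1 Upper Bounds

**Proof of Lemma 3.1.** Draw $N=O(d^2(d^2+\log(1/\delta)))$ points and apply Lemma A.1. Whenever it returns a subspace, recurse inside the span of the sample points in that subspace. We obtain a subspace $W$ of some dimension $k\ge1$, containing at least a $k/d$ fraction of the sample, and a Forster transform $A:W\to\mathbb R^k$ for those points.

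Let $\phi(x)=Ax/\|Ax\|_\infty$ on $W$ and $\phi(x)=0$ elsewhere. Output $\mathcal Q=\{1,\phi_i,\phi_i\phi_j:\ i,j\le k\}$.

The form $\langle w,\cdot\rangle$ is nonzero on $W$, because $W$ contains a sample point. Choose $u$ with $\|u\|_1=1$ such that $\langle u,Ax\rangle$ is a positive multiple of $\langle w,x\rangle$ on $W$. Put $z=\langle u,\phi\rangle$. Then $|z|\le1$ and $z(x)\langle w,x\rangle\ge0$. Define
$$\chi(x)=\mathbb I(x\in W)\,\frac{\langle u,Ax\rangle^2}{\|u\|_2^2\|Ax\|_2^2}\in[0,1].$$

The sample mean of $\chi$ is at least $(k/d)/(2k)=1/(2d)$. Each set $\{\chi>t\}$ with $t\ge0$ is an intersection of two quadratic threshold sets, and such intersections have VC dimension $O(d^2)$. Applying Lemma A.2(a) and integrating over $t$ gives $\mathbb E\chi\ge1/(4d)$ with the required probability. Since $z^2\ge\|u\|_2^2\chi\ge\chi/d$,
$$\mathbb Ez^2\ge\frac1{4d^2}.\tag{1}$$

Let $\kappa$ be the maximum in the statement. Both $z$ and $z^2$ are combinations of elements of $\mathcal Q$ whose coefficients have absolute sum $1$. Since $g_1z\ge0$,
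$$0\le\mathbb E[g_1z]\le p_1\mathbb Ez+\kappa,\qquad\text{so}\qquad \mathbb Ez\le\kappa/\gamma .$$
Since $g_2z=|g_2||z|\ge g_2z^2$,
$$0\le\mathbb E[g_2(z-z^2)]\le p_2\,\mathbb E[z-z^2]+2\kappa,\qquad\text{so}\qquad\mathbb Ez^2\le\mathbb Ez+2\kappa/\gamma .$$
Thus $\mathbb Ez^2\le3\kappa/\gamma$, and (1) completes the proof. □

**Lemma A.3 (Two Contrasts).** *Let $h,h'$ be concordant contrasts on a separable population, and let $\varepsilon\le1$. In time $\operatorname{poly}(B,1/\varepsilon,1/\eta,\log(1/\delta))$, one can learn $\pi$ such that $\mathbb E[\pi h-(1-\pi)h']\ge-\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Put $g_1(X)=\mathbb E[h\mid X]$ and $g_2(X)=\mathbb E[h'\mid X]$. Set $\gamma=\varepsilon/4$ and $\tau=\gamma/(40d^2)$. Let $\Gamma\subset[-1,1]$ be a grid of $O(\tau^{-2})$ points that contains $0,\pm1$ and has spacing at most $\tau^2/8$. Set $\mu=\gamma/(3|\Gamma|^2)$.

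Maintain a predictor $p=(p_1,p_2)$ with values in $\Gamma^2$, initially zero. Its level sets are the segments. Repeat the following steps with fresh records.

1. Estimate the mass of every segment within $\mu$. Call a segment *large* if its estimate is at least $2\mu$.
2. For each large segment $E$, apply Lemma 3.1 to the law of $X$ given $X\in E$. Using the observable scores, estimate $\mathbb E[(g_i-p_i)q\mid E]$ within $\tau$ for both $i$ and every listed $q$.
3. If all estimates have absolute value below $2\tau$, stop. Otherwise, choose one that does not. On its segment, replace $p_i$ by $p_i\pm\tau q$, using the sign of the estimate. Clip to $[-1,1]$ and round to $\Gamma$.

Suppose all estimates and all calls to Lemma 3.1 succeed. In step 3, the true correlation has the estimated sign and magnitude at least $\tau$. The additive update therefore lowers $\mathbb E[(g_i-p_i)^2\mid E]$ by at least $2\tau^2-\tau^2$. Clipping cannot raise this quantity, and rounding raises it by at most $\tau^2/2$.

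A large segment has mass at least $\mu$, and $\mathbb E\|g-p\|_2^2\le2$ initially. Hence there are at most $4/(\mu\tau^2)$ updates, and we impose this cap. By Hoeffding's inequality and a union bound, polynomially many records make every step succeed with probability at least $1-\delta$. The predictor is evaluated by replaying the updates.

At termination, all tested correlations in large segments have magnitude at most $3\tau<\gamma/(12d^2)$. By Lemma 3.1, no large segment has both $p_1\le-\gamma$ and $p_2\ge\gamma$. Output $\pi=\mathbb I(p_1>-\gamma)$.

The constant test gives $\mathbb E[g_1\mid E]\ge-\gamma-3\tau$ on large treated segments and $\mathbb E[g_2\mid E]\le\gamma+3\tau$ on large untreated segments. The other segments have total mass at most $3\mu|\Gamma|^2=\gamma$. Thus the objective is at least $-2\gamma-3\tau\ge-\varepsilon$. □

**Proof of Theorem 3.2.** We need each of the $2K$ quantities
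$$c_{k,1}(\pi)=\mathbb E[\pi h^{(k)}],\qquad c_{k,0}(\pi)=-\mathbb E[(1-\pi)h^{(k)}]$$
to be at least $-\varepsilon$. For a distribution $\lambda$ on the indices, $\sum_k\lambda_{k,1}h^{(k)}$ and $\sum_k\lambda_{k,0}h^{(k)}$ are concordant contrasts. Lemma A.3 therefore finds $\pi$ with $\langle\lambda,c(\pi)\rangle\ge-\varepsilon/4$.

Run multiplicative weights for $J=\lceil32\varepsilon^{-2}\ln(2K)\rceil$ rounds. In round $j$, find such a policy $\pi_j$ for $\lambda_j$. Use as the loss vector an estimate $\hat c_j\in[-1,1]^{2K}$ of $c(\pi_j)$ that is accurate within $\varepsilon/4$. Allow failure probability $\delta/J$ per round.

Then $\langle\lambda_j,\hat c_j\rangle\ge-\varepsilon/2$. By Lemma A.2(b), each coordinate of $J^{-1}\sum_j\hat c_j$ is at least $-3\varepsilon/4$. Since $c$ is affine, $\hat\pi=J^{-1}\sum_j\pi_j$ satisfies all the constraints. □

**Proof of Corollary 3.3.** Apply Theorem 3.2 with accuracy $\varepsilon/2$ to the contrasts $h_{k/K}$, $k=1,\dots,K$, where $K=\lceil2/\varepsilon\rceil$. Revenue under $\hat\pi$ has survival function $\mathbb P(V(0)>t)+\mathbb E[\hat\pi h_t]$. At the grid points, this is at least $\max_a\mathbb P(V(a)>t)-\varepsilon/2$.

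The survival function and the maximum are nonincreasing and take values in $[0,1]$. Passing from the grid to the integral thus loses at most $1/K$. Subtracting $\mathbb EV(0)$ gives the reward bound. The regret bound follows from $\mathbb E\max\{r,0\}=\int\mathrm{up}_t\,dt$ and $\mathbb Eh_t=\mathrm{up}_t-\mathrm{down}_t$. □

### A.2 Lower Bounds

**Proof of Lemma 4.1.** Set
$$\nu=n^{-5},\quad \Delta=n^{-2},\quad \Delta'=(1+\zeta/2)\Delta,\quad D_0=\big\lceil\sqrt{n/\zeta}\,\big\rceil,\quad D=\lceil12D_0/\zeta\rceil,\quad\omega=3\Delta D_0 .$$
Let $\Theta'=[1-\Delta',1+\Delta']$. Let $\Theta$ be the set of $\theta\in[1-\Delta,1+\Delta]$ such that $\theta(1+\omega/j)$ is more than $5\nu$ away from both endpoints of $\Theta'$ for every integer $j$ with $1\le|j|\le n$. This removes length $O(n\nu)$, so $\Theta$ has length $|\Theta|=(2-o(1))\Delta$. Let $Q=[-\frac12+\Delta,\frac12-\Delta]^n$.

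*The samplers.* The first takes an input $y$, draws $\theta$ uniformly from $\Theta$, and forms $x=y/\theta$, repeating until $x\in Q$. The second adds $\omega$ to the last coordinate of $y$ modulo $1$, draws $\theta$ uniformly from $\Theta'$, and divides by $\theta$. Both round the result to $n^{-7}\mathbb Z^n$.

Under either input law, any $n-1$ coordinates of $y$ are independent and uniform. The first sampler therefore accepts with probability $a\ge1-3n\Delta$. We analyze the samplers with exact arithmetic, unlimited attempts, and noise conditioned on $|\xi|\le\nu$. Using $\operatorname{poly}(n)$ bits, $n$ attempts, and the original noise changes each output law by at most $2^{-n}$.

*Uniform input.* For each $\theta\in\Theta'$, the point $y/\theta$ is uniform on a cube that contains $Q$ and has volume $1+O(n\Delta)$. Before rounding, both output laws are thus within $O(1/n)$ of the uniform law on $Q$. This proves (a).

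*Supports under LWE input.* Let $U$ and $P$ denote the two laws before rounding, and write $\ell=\langle s,x\rangle$. For $|j|\le n$ and $\kappa\le3\nu$, define the closed interval
$$I_j(\kappa)=\{(j+\omega+\xi')/\theta':\ |\xi'|\le\kappa,\ \theta'\in\Theta'\}.$$
It lies within $o(1)$ of $j$. Under $P$, we have $\ell\in I_j(\nu)$ for some $j$.

Under $U$, we have $\ell=(j+\xi)/\theta$ with $|j|\le n$, $|\xi|\le\nu$ and $\theta\in\Theta$. In particular, $\ell$ is within $o(1)$ of $j$. Call $x$ *covered* if $\ell\in I_j(3\nu)$. Let $U_+$ and $U_-$ be the covered and uncovered parts of $U$.

If $j=0$, then $|\ell|\le2\nu$, while $I_0(3\nu)\subset[\omega/2,2\omega]$. So $x$ is uncovered. If $j\ne0$, then for every $|\xi'|\le3\nu$,
$$\Big|\frac{j+\omega+\xi'}{\ell}-\theta\Big(1+\frac\omega j\Big)\Big|=\theta\,\frac{|\xi'-\xi(1+\omega/j)|}{|j+\xi|}\le5\nu .$$
The definition of $\Theta$ now gives
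$$x\text{ is covered}\iff\theta(1+\omega/j)\in\Theta'\iff\frac{j+\omega+\xi'}{\ell}\in\Theta'\ \text{ for all }|\xi'|\le3\nu.\tag{2}$$

If $1\le|j|\le D_0$, then $|\theta(1+\omega/j)-1|\ge3\theta\Delta-\Delta>\Delta'$, so $x$ is uncovered. If $|j|>D$, the same quantity is at most $\Delta+2\omega/D\le\Delta'$, so $x$ is covered.

*Mass of $U_+$.* A covered point has $|\langle s,y\rangle|\ge D_0$. Pairwise independence gives $\mathbb E\langle s,y\rangle^2=n/12$. Hence $|U_+|\le n/(12aD_0^2)\le\zeta$.

*Domination.* Let $f$ be the $1$-periodic extension of the density of the truncated noise. The input has density $f(\langle s,y\rangle)$. For $x\in Q$ and $\theta\in\Theta'$, the point $\theta x$ lies in the input cube. The densities of $U$ and $P$ at $x$ are therefore
$$\frac1{a|\Theta|}\int_\Theta\theta^nf(\theta\ell)\,d\theta\qquad\text{and}\qquad\frac1{|\Theta'|}\int_{\Theta'}\theta^nf(\theta\ell-\omega)\,d\theta .$$

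Let $x$ be covered. In the first integral, $\theta\ell$ ranges over less than one period, so the first density is at most $(1+\Delta)^n/(a|\Theta||\ell|)$. By (2), the argument $\theta\ell-\omega$ in the second integral sweeps all of $[j-\nu,j+\nu]$. So the second density is at least $(1-\Delta')^n/(|\Theta'||\ell|)$. Their ratio is at most $(1+\zeta/2)(1+o(1))\le1+\zeta$, and thus $U_+\le(1+\zeta)P$.

*The polynomial.* Take the monic polynomial whose $4D+4$ roots are $\pm(D+\frac12)$ and the endpoints of the intervals $I_j(2\nu)$ with $|j|\le D$. Let $F(x)$ be its value at $\langle s,x\rangle$. It is positive inside these intervals and for $|\ell|>D+\frac12$, and negative in the remaining gaps.

The interval $I_j(\kappa+\nu)$ contains the $\nu/2$-neighborhood of $I_j(\kappa)$, while rounding moves $\ell$ by at most $n^{-6}<\nu/2$. After rounding, we therefore have $F>0$ on the support of $P$ and $F<0$ on the support of $U_-$. Rounding preserves total masses and inequalities between measures. This proves (b). □

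**Proof of Theorem 4.2.** Suppose a polynomial-time learner attains regret $\rho<\Phi(b)$ on a neighborhood of $b$. By continuity of $\Phi$, we may take $b$ rational. Choose a rational optimal split $b=b^1+b^0$. Let $m^1$ be equivalent to $b^1$ and contain no losers, and let $m^0$ be equivalent to $b^0$ and contain no gainers. Equivalent vectors have the same total reward, so
$$G(b^1)\ge L(b^1),\qquad L(b^0)\ge G(b^0).\tag{3}$$

*The population.* Write $b^i=b^i_-+b^i_+$, where $b^1_-$ consists of the losers of $b^1$ and $b^0_-$ consists of the gainers of $b^0$. Apply Lemma 4.1 with a small $\zeta$. For $i=0,1$, define a nonnegative measure on pairs $(x,S)$ by
$$\Lambda^i=U_-\otimes b^i_-\ +\ U_+\otimes m^i\ +\ \big((1+\zeta)P-U_+\big)\otimes b^i_+ .$$
Under $\Lambda^1$, losers have $F(x)<0$ and gainers have $F(x)>0$. Under $\Lambda^0$, the signs are reversed.

Use two blocks of features, together with the constant feature. A unit from $\Lambda^i$ carries all monomials of $x$ of degree at most $\deg F$ in block $i$, and zeros in the other block. Let $\Lambda$ be the normalized sum of the two measures. The coefficients of $F$ in block $1$ and of $-F$ in block $0$ show that $\Lambda$ is separable. Its features have $B=2^{O(\sqrt n\log n)}$ bits. Set $e\equiv1/2$.

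*Simulating the records.* The law of a record depends only on the laws of $(X,O(0))$ and $(X,O(1))$. Replacing $m^i$ by $b^i$ preserves both, and turns $\Lambda^i$ into
$$U\otimes b^i_-+(1+\zeta)P\otimes b^i_+ .$$
The two samplers can therefore generate the records without knowing the secret.

*The regret.* Let $\Lambda^*$ be the probability measure equal to $U\otimes b^i_-+P\otimes b^i_+$ in block $i$. Its composition is $b$. Since $|U_+|\le\zeta$, the unnormalized sum is within $3\zeta$ of $\Lambda^*$ in $\ell_1$. Its mass lies in $[1,1+\zeta]$, so $\|\Lambda-\Lambda^*\|_1\le4\zeta$. For small $\zeta$, the learner's guarantee thus applies to $\Lambda$.

Let $\pi_i(x)$ be the restriction of a policy to block $i$. Its regret under $\Lambda^*$ is
$$L(b^1)\,\mathbb E_U\pi_1+G(b^1)(1-\mathbb E_P\pi_1)+G(b^0)(1-\mathbb E_U\pi_0)+L(b^0)\,\mathbb E_P\pi_0 .$$
Suppose both gaps $|\mathbb E_U\pi_i-\mathbb E_P\pi_i|$ are at most $\zeta$. By (3), this expression is at least $(1-\zeta)\Phi(b)$. The regret under $\Lambda$ is then at least $\Phi(b)-5\zeta\max_{\mathcal S}|r|$, which exceeds $\rho$ for small $\zeta$. So a successful policy has a gap larger than $\zeta$.

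*The distinguisher.* Run the learner on simulated records, enforcing its time limit and replacing any invalid output by the zero policy. Using fresh sampler outputs, estimate both gaps within $\zeta/4$ with probability $0.99$. Answer "LWE" if either estimate exceeds $\zeta/2$.

On LWE input, this happens with probability at least $0.65-o(1)$. On uniform input, Lemma 4.1(a) bounds the gaps of every policy by $O(1/n)$, so it happens with probability at most $0.01$. The running time is $2^{O(\sqrt n\log n)}$, contradicting Assumption 1. □

### A.3 Exact Values and the Dichotomy

**Proof of Theorem 4.3.** Apply Theorem 3.2 with accuracy $\varepsilon'$ to $h_t$ for every revenue value $t$ in the model. Put $b^1_s=\mathbb E[\hat\pi(X)\mathbb I(S=s)]$. Then $\operatorname{Reg}(\hat\pi)=L(b^1)+G(b-b^1)$. The vector $b^1$ violates each inequality of the system
$$0\le b^1\le b,\qquad\langle h_t,b^1\rangle\ge0,\qquad\langle h_t,b-b^1\rangle\le0\quad\text{for all }t\tag{4}$$
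by at most $\varepsilon'$. The gainers of $b$ satisfy (4), and its matrix depends only on the model. Lemma A.2(c) therefore gives an exact solution $\tilde b^1$ within $O(\varepsilon')$ of $b^1$, uniformly in $b$.

Under $\tilde b^1$, the law of $V(1)$ stochastically dominates that of $V(0)$. Sort the outcomes of each arm by revenue and pair equal quantiles. The result is equivalent to $\tilde b^1$, contains no losers, and is permitted because the model is unrestricted. In the same way, $b-\tilde b^1$ masks its gainers.

Hence $\operatorname{Reg}(\hat\pi)\le\Phi(b)+O(\varepsilon')$, and we take $\varepsilon'$ to be a small multiple of $\varepsilon$. The equality follows from the continuity of $\Phi$ and Theorem 4.2. □

**Proof of Theorem 4.4.** (a) Contract all edges that are not gainers, and direct each gainer edge from its end in $\mathcal O_0$ to its end in $\mathcal O_1$.

Suppose the resulting graph has a simple directed cycle or a loop. Joining its edges by simple paths inside the contracted components gives a cycle of the original graph. Every gainer on this cycle is traversed from $\mathcal O_0$ to $\mathcal O_1$, and the edges traversed in that direction form one of the two alternating matchings. The cycle is therefore masking, a contradiction.

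The contracted graph thus has a topological order. Let $k=|\mathcal O_0|+|\mathcal O_1|$, and let $\psi(o)$ be the position of the component of $o$ in this order, divided by $k$. The resulting contrast $h^+$ is at least $1/k$ on gainers and zero elsewhere. The same argument for losers, with the order reversed, gives a contrast $h^-$ that is at most $-1/k$ on losers and zero elsewhere.

Both contrasts are concordant. Theorem 3.2 with accuracy $\varepsilon'$ gives $\mathbb E[(1-\hat\pi)h^+]\le\varepsilon'$ and $\mathbb E[\hat\pi h^-]\ge-\varepsilon'$. The regret is then at most $2k\varepsilon'\max_{\mathcal S}|r|$.

(b) The uniform distributions on the two matchings of a cycle are equivalent. Suppose exactly one matching contains a loser, and let $b$ be uniform on it. Then $b$ masks its losers, so $\Phi(b)\ge L(b)>0$. The case of gainers is symmetric. Apply Theorem 4.2 with $\varepsilon_0=\Phi(b)/2$. □

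**Proof of Corollary 5.1.** For $t\in[0,1)$, we have $\mathrm{up}_t=p_{CB}+\delta_R$ and $\mathrm{down}_t=\delta_D$. For $t\in[1,1+c)$, we have $\mathrm{up}_t=\delta_R$ and $\mathrm{down}_t=p_{AB}+\delta_D$. At all other levels, $\mathrm{up}_t=0$. After rescaling revenue, Corollary 3.3 gives the upper bound in both scenarios.

For the lower bound, let $\mu=\min\{\delta_D,\delta_R\}$. Form the following pairs, where the stated mass is that of each member.

- Pair mass $\mu$ of Deterred Buyers with Reminded Buyers, and put them in $b^0$.
- Pair mass $\min\{\delta_D-\mu,p_{CB}\}$ of Deterred Buyers with Coupon Buyers, and put them in $b^0$.
- Pair mass $\min\{\delta_R-\mu,p_{AB}\}$ of Reminded Buyers with Always Buyers, and put them in $b^1$.

Put all remaining losers in $b^0$ and all other remaining units in $b^1$.

Exchanging $Y(0)$ within each pair preserves both marginals. It turns Deterred Buyers into Never Buyers or Coupon Takers, and Reminded Buyers into Never Takers. It turns the paired Coupon Buyers into Always Buyers, and the paired Always Buyers into Coupon Buyers. All resulting strata are permitted. Thus $b^0$ masks its gainers and $b^1$ masks its losers, and
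$$\Phi(b)\ge(1+c)\mu+\min\{\delta_D-\mu,p_{CB}\}+c\min\{\delta_R-\mu,p_{AB}\}.$$
In each of the cases $\mu=\delta_D$ and $\mu=\delta_R$, the right-hand side equals the claimed formula. Theorem 4.2 completes the proof. □
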